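# The Communication Time of High-Dimensional Decentralized Nonconvex Learning atop Networks with Shared Bottlenecks, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated learning (DFL) at the network edge runs on an overlay whose links share bottlenecks in an underlay. Existing designs for this setting tune the mixing matrix of a fixed training algorithm. We determine how much communication time is needed when the algorithm is also free. We consider $m$ agents with exact gradients of $L$-smooth, possibly nonconvex local objectives, on an undirected underlay with arbitrary fixed routes and no propagation delay. For large model dimension $d$ and initial objective gap $\Delta$, the minimax time to reach squared gradient norm $\epsilon$ is $d(s+\chi L\Delta/\epsilon)$, up to polylogarithmic factors. Here $s$ is the per-bit cost of one all-reduce, and $\chi\in[s/m,s]$ measures how well an average can be estimated from sets of agents that are cheap to synchronize. A scheme attaining this time can be designed in polynomial time. The lower bound holds for every data-independent transmission schedule. It allows arbitrary compression and coding, and a number of local gradient evaluations exponential in $d\epsilon/(L\Delta)$. As consequences, the optimal time per step can be smaller than that of an all-reduce by a factor of nearly $m$, and fixing the bandwidth allocation increases it by a factor of $\tilde\Theta(\sqrt m)$ in the worst case.

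**Index Terms.** Decentralized federated learning, overlay network, shared bottlenecks, communication lower bounds.

## I. Introduction

In *decentralized federated learning (DFL)* [2], agents train a common model by exchanging messages with one another. In an edge network, these exchanges can take most of the training time. The agents form an *overlay*, each overlay link is a path in an *underlay* that they do not control, and different paths compete for the same bandwidth.

Sun, Nguyen, and He [1], building on [3], sought to minimize the training time in this setting. They fix the training algorithm to be D-PSGD. They then choose its mixing matrix and the overlay routing to minimize the time per iteration multiplied by a bound on the number of iterations. The guarantee they report is quadratic in the number $m$ of agents. Behind this design problem is a more basic question: *on a given underlay, how fast can the agents learn if the algorithm, the message contents, and the bandwidth allocation are all free?*

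A natural guess is one all-reduce per gradient step. If each local objective is smooth, as assumed in [1], this guess can be far from the truth. Local gradients change slowly, so most steps need only a rough estimate of their average change. Such an estimate can come from a subset of the agents. Which subsets are affordable depends on how their paths overlap.

We show that this tradeoff determines the answer. For large models, exact local gradients, and the algorithms specified in Section II-D, the optimal communication time on every undirected underlay without propagation delay is
$$
d\Big(s(V)+\chi\,\frac{L\Delta}{\epsilon}\Big) \tag{1}
$$
up to polylogarithmic factors. The parameters $s(V)$ and $\chi$ depend only on the network and are defined in Section III-A.

### A. Related Work

**Overlay-based DFL.** Topology design over an underlay was studied in [4] for bottlenecks at access links, and in [1], [3] for arbitrary link sharing. We use the network model of [1]. These works optimize gossip-based training and give no lower bound for general algorithms. The link-sharing information that our design needs is the same as theirs, and can be estimated by network tomography [5].

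**Time complexity under bandwidth constraints.** The closest result is due to Tyurin [6]. For a graph with a dedicated capacity on each link and heterogeneous data, he obtains the communication time $dL\Delta/\epsilon$ divided by the global minimum cut. The tools include Steiner tree packing and Gomory–Hu trees, which we also use. That model assumes smoothness only of the average objective, so there is no conflict with our faster rates. Its lower bound, like those in [7], [8], concerns zero-respecting algorithms with data-independent sparsification. We treat individually smooth objectives, shared links whose bandwidth can be reallocated over time, and arbitrary messages. For arbitrary messages, bounds on total communication that scale with $md$ appear in [9].

**Variance reduction and hard instances.** Our training loop combines normalized steps and gradient differences, as in SPIDER [10], with nested reference points, as in SNVRG [11]. Related ideas give a total communication cost of order $\sqrt m\,d$ per step with a server [12]. Our hard instance follows the chain principle of Carmon et al. [13]. Hiding chain directions in noise spread over the components was used by Peng, Tang, and Jia [14] to prove the $\sqrt m$ oracle lower bound for finite sums. Chain segments of logarithmic length were used against many parallel workers in [7]. Our instance adapts the noise covariance to the underlay and makes each segment depend on nearly $d$ fresh bits.

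**Network design.** Our linear program resembles the maybecast problem [15]. Its analysis uses ball growing [16] and an entropy argument for random walks as in [17].

### B. Summary of Contributions

Under the model of Section II, we prove the following.

1. For every underlay and $d\ge2m^3$, an algorithm attains (1) up to polylogarithmic factors. It can be designed in polynomial time (Theorem III.6).
2. For sufficiently large $d$, no algorithm improves on (1) by more than $O(\log^4 m)$. This assumes a bound on local gradient evaluations, which may be exponentially large, and a schedule with limited dependence on the data (Theorem III.7).
3. We evaluate $\chi$ for several classes of underlays, and show that the worst-case increase in $\chi$ from fixing the link rates is $\tilde\Theta(\sqrt m)$ (Theorems IV.1 and IV.2).

**Roadmap.** Section II gives the model, Section III states the algorithm and both bounds, Section IV evaluates them, and Section V concludes. **The proofs are in the Appendix.**

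## II. Problem Formulation

### A. Notations

Vector norms are Euclidean. The average of vectors $z_1,\dots,z_m$ is $\bar z$. We put $h:=\lfloor\log_2m\rfloor+1$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides polylogarithmic factors.

### B. Network Model

The overlay is the complete graph $(V,E)$ on $m\ge2$ agents. Each $e\in E$ is routed on a fixed simple path $\underline p_e$ in an undirected underlay. Each underlay link $\underline e\in\underline E$ has a finite positive capacity $C_{\underline e}$. Propagation delays are zero. Sending $y_e$ bits over every overlay link $e$ concurrently takes time
$$
\tau(y):=\max_{\underline e\in\underline E}\frac1{C_{\underline e}}\sum_{e:\ \underline e\in\underline p_e}y_e . \tag{2}
$$
We count both directions of a link together. Counting them separately, as in [1], changes all times by a factor of at most two. The function $\tau$ is monotone, homogeneous, and subadditive on $\mathbb R_+^E$.

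For $S\subseteq V$, let $y(\delta S)$ be the sum of $y_e$ over the links with exactly one endpoint in $S$.

### C. Learning Task

Agent $i$ holds a function $F_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. It accesses $F_i$ through an oracle that returns the value and the gradient at a query point. The average $F=\frac1m\sum_iF_i$ satisfies $F(0)-\inf F\le\Delta$. The task is to output $x$ with $\|\nabla F(x)\|^2\le\epsilon$. We write
$$
N:=L\Delta/\epsilon
$$
and assume $N\ge5$. As in [1], only communication is charged. For an empirical risk, an oracle call is a pass over the local data.

### D. Design Space

An algorithm has a *schedule*, which is a finite list of rounds together with the name of the agent that produces the output. Each round specifies how many bits each agent sends to each other agent. The *duration* of the schedule is the sum of (2) over its rounds.

The bits sent in a round may be arbitrary functions of what the sender knows at its start. Between rounds, agents may compute without limit and call their oracles, up to $Q$ calls per agent in total. Randomness is shared. The schedule may be random, but it does not depend on the functions $F_i$. Theorem III.7 partly relaxes this last condition.

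This class includes gossip with static or time-varying mixing matrices, relaying, in-network aggregation, local steps, and any compression or coding with prescribed message lengths.

### E. Design Objective

An algorithm *solves the task in time $\mathcal T$* if its duration never exceeds $\mathcal T$ and it succeeds with probability at least $1/2$ on every instance. We seek the smallest such $\mathcal T$ for a given underlay.

## III. Proposed Solution

We first define the network parameters. We then give a training algorithm for a given plan of which agents to poll, design that plan, and prove a matching lower bound.

### A. Network Parameters

A vector $y\in\mathbb R_+^E$ *connects* $R\subseteq V$ if $y(\delta S)\ge1$ whenever $S$ contains some but not all agents of $R$. The *synchronization cost* of $R$ is the value of the linear program
$$
s(R):=\min\{\tau(y):y\text{ connects }R\}.
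$$
We call $R$ *$t$-cheap* if $s(R)\le t$. Subsets of cheap sets are cheap. If two sets intersect, the sum of vectors connecting them connects their union. In particular, $D(i,j):=s(\{i,j\})$ is a metric.

**Lemma III.1.** *Let $d\ge2m^3$. In time $O(db\,s(R))$, an agent of $R$ can broadcast a vector of $d$ words of $b$ bits to $R$, or obtain the modular sum of such vectors held by the agents of $R$.*

**Definition 1.** The *polling error* at budget $t>0$ and the *polling time* of the network are
$$
\phi(t):=\sup_{\substack{z_1,\dots,z_m\in\mathbb R^m\\ \|z_i\|\le1}}\ \min_{R:\ s(R)\le t}\operatorname{dist}\big(\bar z,\operatorname{span}\{z_i:i\in R\}\big),
\qquad
\chi:=\sup_{t>0}t\,\phi(t).
$$

We will often use the following test. Take disjoint groups of at least $a$ agents each, and suppose that every $t$-cheap set is disjoint from at least $k$ of them. Give each group its own orthonormal vector, and give zero to all other agents. This shows that
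$$
\phi(t)\ge a\sqrt k/m. \tag{3}
$$
For $t<s(V)$, singleton groups give $1/m\le\phi(t)\le1$. For $t\ge s(V)$, we have $\phi(t)=0$. Hence
$$
s(V)/m\le\chi\le s(V). \tag{4}
$$

### B. Learning under a Given Polling Plan

Fix a root agent $o$. A *polling rule* is a distribution over pairs $(R,w)$, where $o\in R$ and $w\in\mathbb R^V$ is supported on $R$. Its *cost* is $\mathbb E\,s(R)$. Its *error* is
$$
\sup_{\|a_i\|\le1}\mathbb E\Big\|\sum_iw_ia_i-\bar a\Big\| .
$$
An *$(\alpha,\beta)$-plan*, with $\alpha\ge1$, consists of rules $j=0,\dots,h-1$ with a common root. Rule $j$ must have error at most $\alpha2^{-j}$, and the costs must satisfy $\sum_j2^{-j}\,\mathrm{cost}_j\le\beta$.

**Algorithm 1: Multiscale polling.** Set $\eta=\sqrt\epsilon/(120h\alpha L)$, $K=\lceil12\Delta/(\eta\sqrt\epsilon)\rceil$, and $x_0=0$. For $k=0,\dots,K-1$, the root does the following.

1. If $2^h$ divides $k$, poll all agents to obtain $G_k=\frac1m\sum_i\nabla F_i(x_k)$.
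2. Otherwise, let $2^j$ be the largest power of two dividing $k$, and put $k'=k-2^j$. Draw $(R,w)$ independently from rule $j$, broadcast $x_k$ and $x_{k'}$ to $R$, and obtain
$$
G_k=G_{k'}+\sum_{i\in R}w_i\big(\nabla F_i(x_k)-\nabla F_i(x_{k'})\big).
$$
3. Set $x_{k+1}=x_k-\eta G_k/\|G_k\|$, staying in place if $G_k=0$.

The output is $x_k$ for a uniformly random $k<K$. Steps and messages are rounded as specified in the Appendix.

**Lemma III.2.** *Let $d\ge2m^3$. Given an $(\alpha,\beta)$-plan, Algorithm 1 solves the task with $O(\alpha hN)$ oracle calls per agent in time*
$$
O\Big(d\log(d\alpha N)\,\big(s(V)+\alpha h(\beta+\chi)N\big)\Big).
$$

*Remark:* Over $2^j$ steps, a local gradient changes by at most $2^jL\eta$. Relative error $2^{-j}$ therefore suffices for rule $j$. By Definition 1, this accuracy should cost about $2^j\chi$, and it is needed once in $2^j$ steps. Each scale thus contributes about $\chi$ per step.

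### C. Polling Plan Design

#### 1) Existence

Definition 1 does not require the polled sets to contain a common agent. The next lemma shows that this costs little.

**Lemma III.3.** *There is an agent $o$ such that, for every $t\ge16\chi$, all but at most $m\chi/t$ agents satisfy $D(i,o)\le t+32h\chi$. There is a $(1,O(h\chi))$-plan rooted at $o$.*

#### 2) Efficient Design

The plan in Lemma III.3 may use correlated distributions over exponentially many sets. We show that independent sampling is nearly as good, and that its probabilities can be found by linear programming.

Fix a root $o$ and a number $M\in[1,m]$. The target error is about $M/m$. Each agent will be assigned a level $j\in\{-1,0,\dots,h\}$ and sampled with probability $p_j$, where
$$
p_{-1}=0,\qquad p_j=\min\{1,2^j/M\}\quad(j\ge0).
$$
The variable $a_{ij}\ge0$ relaxes the assignment of agent $i$ to level $j$. The vector $y\in\mathbb R_+^E$ is a backbone that is always used. The vector $f^{ij}\in\mathbb R_+^E$ is used only when $i$ is sampled at level $j$. The program is
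$$
\begin{aligned}
\min\quad&\Lambda\\
\text{s.t.}\quad&\textstyle\sum_ja_{ij}=1&&\forall i,\\
&\textstyle\sum_ia_{ij}\le2^{j+1}M&&\forall j,\\
&(y+f^{ij})(\delta S)\ge a_{ij}&&\forall j\ge0,\ i\in S\subseteq V\setminus\{o\},\\
&\tau(f^{ij})\le\Lambda&&\forall i,\ j\ge0,\\
&\textstyle\tau\big(y+\sum_{i,\,j\ge0}p_jf^{ij}\big)\le\Lambda .
\end{aligned}\tag{5}
$$
The last constraint bounds the mean load, and the preceding one limits its fluctuations. The cut constraints can be written as flow constraints, so (5) is solvable in polynomial time.

**Lemma III.4.** *A solution of (5) with value $\Lambda$ yields, in polynomial time, a polling rule with error at most $3(h+2)M/m$ and cost $O(h\Lambda\log(2|\underline E|))$.*

**Lemma III.5.** *For the root in Lemma III.3 and every $M\in[1,m]$, the value of (5) is $O(h^5m\chi/M)$.*

**Theorem III.6.** *Let $d\ge2m^3$ and $\kappa:=d\log(dN)$. On every underlay, the task can be solved in time*
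$$
O\big(\kappa\,(s(V)+h^2\chi N)\big).
$$
*A plan computable in polynomial time from the routes and capacities achieves*
$$
O\big(\kappa\,(s(V)+h^9\log(2|\underline E|)\,\chi N)\big).
$$
*Both algorithms use $O(h^2N)$ oracle calls per agent.*

*Remark:* The design uses the underlay only through $\tau$. It therefore needs only the link categories and their bottleneck capacities, in the sense of [1], [5].

### D. Fundamental Limit

**Theorem III.7.** *There are absolute constants $c,C>0$ with the following property. Consider any underlay, let $Q\ge1$, and suppose that*
$$
d\ge C\big(m^3+N\log(mNQ)\big).
$$
*Every algorithm with at most $Q$ oracle calls per agent and duration at most*
$$
c\,d\,\big(s(V)+\chi N/h^4\big) \tag{6}
$$
*has an instance on which it succeeds with probability at most $e^{-cd/N}<1/2$.*

*The same holds if a scheduler that knows the instance selects, and announces for free, one of at most $e^{cd/N}$ candidate schedules of this duration.*

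Theorems III.6 and III.7 together establish (1).

The proof of Theorem III.7 has three ingredients.

- Each agent sees a noisy version of a long secret *key*. The noise cancels in the average, and its covariance comes from Definition 1. No cheap set can recover the key.
- The traffic in a short time window defines a hierarchy of cheap sets of height at most $h$. A succession of $h$ keys cannot be resolved within that window.
- Progress is stored in short *certificates*. All stages can then reuse the same coordinates for their keys, so each stage depends on $\Omega(d)$ new bits.

*Remark:* The instances that give the term $\chi N$ satisfy $\|\nabla F_i-\nabla F\|=O(mh\sqrt\epsilon)$ everywhere. For small $\epsilon$, this term therefore persists under any fixed positive bound on gradient dissimilarity.

## IV. Performance Evaluation

The evaluation in this section is analytical.

### A. Representative Underlays

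A link is called *fast* if it never determines the maximum in (2).

**Theorem IV.1.**

*(a) No sharing, or a tree. Suppose that each overlay link is a separate underlay link, or that the underlay is a tree. Let $\lambda_{ij}$ be the maximum underlay flow between agents $i$ and $j$. Then $s(V)=\max_{i\ne j}1/\lambda_{ij}$, and*
$$
\chi\le\frac1{m^2}\sum_{i\ne j}\frac1{\lambda_{ij}}\le4(1+\ln m)\chi .
$$

*(b) Cells. Suppose that the agents form $k$ equal cells. Each cell has a link of capacity $C$, traversed by exactly the routes with an endpoint in that cell. All other links are fast. Then*
$$
s(V)=\Theta\Big(\frac m{kC}\Big),\qquad\chi=\Theta\Big(\frac{1+\sqrt m/k}{C}\Big).
$$

*(c) Private and shared access. Suppose that two hub agents are joined by a fast link. Every other agent reaches the first hub over a private link of capacity $C/\sqrt m$, and the second through one common link of capacity $C$. Routes between non-hub agents pass through the first hub, and all other links are fast. Then, as $m\to\infty$,*
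$$
s(V)=\Theta(\sqrt m/C),\qquad\chi=\Theta(m^{1/4}/C).
$$

*(d) Any underlay. If all capacities are at least $C_{\min}$, then $s(V)\le m/C_{\min}$ and $\chi\le\sqrt m/C_{\min}$.*

*Remark:* In (c), every pair can communicate at rate $\Omega(C)$, and the total access capacity is about $\sqrt m\,C$. Reasoning from pairwise rates as in (a), or from total capacity as in (b) with $k=1$, would suggest $\chi=O(1/C)$. The true value is polynomially larger.

### B. Comparison with Benchmarks

#### 1) Mixing Matrix Design and All-reduce

A mixing matrix with a positive spectral gap sends a model across every cut in every iteration. With $\kappa$ bits per model, each iteration takes time at least $\kappa s(V)$. The iteration bound used in [1] is at least of order $N$, so the objective minimized there is $\Omega(\kappa s(V)N)$ for every design. Gradient descent with one all-reduce per step has a guarantee of order $\kappa s(V)N$.

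For $N\ge m$, Theorem III.6 improves on both by the factor $s(V)/\chi$, up to logarithms. This factor is of order $\sqrt m$ in a single cell. It is of order $m$ in a star in which one access link is $m$ times slower than the others. By (b) and (d), the worst-case growth of the leading term of (1) with the number of agents is $\sqrt m$.

#### 2) Fixed Bandwidth Allocation

A *static allocation* reserves a rate $y_e>0$ for each overlay link throughout training, where $\tau(y)\le1$. It turns the overlay into a network without sharing, to which both of our bounds apply. Let $\chi_y$ be the polling time of that network.

**Theorem IV.2.** *Every underlay has a static allocation with $\chi_y=O(h\sqrt m\,\chi)$. In a single cell, every static allocation has $\chi_y=\Omega(\sqrt m\,\chi)$.*

## V. Conclusion

For individually smooth nonconvex objectives in high dimension, two network parameters determine the communication time of overlay-based DFL up to polylogarithmic factors. The cost of synchronizing all agents is paid once, and the polling time is paid per step. A scheme attaining this bound can be designed in polynomial time. We have not optimized the logarithmic factors. Computation time, propagation delays, asymmetric underlays, and schedules with unrestricted dependence on the data remain outside the result.

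## References

[1] T. Sun, T. Nguyen, and T. He, "Communication optimization for decentralized learning atop bandwidth-limited edge networks," arXiv:2504.12210, 2025.

[2] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," NeurIPS, 2017.

[3] Y. Huang, T. Sun, and T. He, "Overlay-based decentralized federated learning in bandwidth-limited networks," MobiHoc, 2024.

[4] O. Marfoq, C. Xu, G. Neglia, and R. Vidal, "Throughput-optimal topology design for cross-silo federated learning," NeurIPS, 2020.

[5] Y. Huang and T. He, "Overlay routing over an uncooperative underlay," MobiHoc, 2023.

[6] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[7] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

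[8] K. Gruntkowska, A. Tyurin, and P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412, 2024.

[9] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[10] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[11] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[12] E. Gorbunov, K. Burlachenko, Z. Li, and P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," ICML, 2021.

[13] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[14] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

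[15] D. R. Karger and M. Minkoff, "Building Steiner trees with incomplete global knowledge," FOCS, 2000.

[16] B. Awerbuch, "Complexity of network synchronization," *Journal of the ACM*, 1985.

[17] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Annals of Probability*, 2015.

[18] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM Journal on Computing*, 1995.

[19] R. Carr and S. Vempala, "Randomized metarounding," *Random Structures & Algorithms*, 2002.

[20] R. E. Gomory and T. C. Hu, "Multi-terminal network flows," *Journal of the SIAM*, 1961.

[21] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, 1958.

## Appendix

We use three published results.

- **Tree packing** [18], [19]. If $y$ connects $R$, one can compute in polynomial time a distribution on at most $m^2$ overlay trees containing $R$ that uses each link $e$ with probability at most $2y_e$.
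- **Gomory–Hu trees** [20]. For every $y\in\mathbb R_+^E$, there is a tree on $V$ such that deleting any tree edge $ij$ gives a minimum $i$–$j$ cut for the capacities $y$.
- **Minimax** [21]. For a bilinear function on two nonempty convex sets in finite dimension, one of which is compact, the infimum and the supremum can be exchanged.

### A. Proofs for the Upper Bound

**Proof of Lemma III.1.** Apply tree packing to a vector $y$ attaining $s(R)$. Discard the trees of probability below $1/(2m^2)$ and renormalize. The remaining probabilities $b_T$ satisfy $b_T\ge1/(2m^2)$ and $\sum_Tb_T\mathbf 1_T\le4y$.

Assign to tree $T$ a total of $m$ blocks of $\lceil b_Td/m\rceil\le2b_Td/m$ coordinates each. Pipeline these blocks away from the root. This takes at most $2m$ rounds, in each of which a link of $T$ carries at most one block of $T$. A round therefore lasts at most $8db\,\tau(y)/m$. Sums are computed by reversing the schedule, with agents outside $R$ contributing zero. ∎

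**Proof of Lemma III.2.** *Rounding.* Round each coordinate of the step $\eta G_k/\|G_k\|$ toward zero, to a multiple of $\eta/(2\sqrt d)$. The rounded step $v_k$ satisfies
$$
\|v_k\|\le\eta,\qquad\langle G_k,v_k\rangle\ge\tfrac\eta2\|G_k\|.
$$
Round each coordinate of an agent's weighted contribution to a multiple of $L\eta/(3m\sqrt d)$. This changes a sum by at most $L\eta/3$ in norm.

Each poll estimates $\nabla F(x_k)$ or $\nabla F(x_k)-\nabla F(x_{k'})$. These have norm at most $\sqrt{2L\Delta}+LK\eta$. Let $B$ be this bound rounded up to the grid. Add contributions modulo $4B$ and decode in $[-2B,2B)$. A coordinate wraps around only if its error was already at least $B$, and its error afterwards is at most $3B$. Thus modular addition at most triples the error. All words have $O(\log(mdK))=O(\log(d\alpha N))$ bits.

*Convergence.* The vectors polled by rule $j$ have norm at most $2^jL\eta$. Conditional on the past, each poll therefore has expected error at most $3(\alpha+\frac13)L\eta\le4\alpha L\eta$. Since $G_k$ is a sum of at most $h+1$ polls, the error $\xi_k:=\|G_k-\nabla F(x_k)\|$ satisfies $\mathbb E\xi_k\le6h\alpha L\eta$. Smoothness gives
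$$
F(x_{k+1})\le F(x_k)-\tfrac\eta2\|\nabla F(x_k)\|+\tfrac{3\eta}2\xi_k+\tfrac L2\eta^2 .
$$
Summing over $k$,
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|\le\frac{2\Delta}{\eta K}+19h\alpha L\eta\le\frac{\sqrt\epsilon}3 .
$$
By Markov's inequality, the output fails with probability at most $1/3$.

*Duration.* Rule $j$ is used at most $K/2^j$ times, and $V$ is polled at most $1+K/m$ times. By (4), the expected total synchronization cost is at most $s(V)+K(\beta+\chi)$, where $K=O(\alpha hN)$. Draw all polls in advance, and give up if their cost exceeds six times this bound. This adds at most $1/6$ to the failure probability. Lemma III.1 completes the proof. ∎

The next lemma converts a small polling error into a covering of the agents.

**Lemma A.1.** *Let $\mu$ be a metric on $V$, let $k\ge1$ be an integer, and let $\rho>0$. Suppose that every $t$-cheap set of $k+1$ agents contains two at $\mu$-distance at most $\rho$. Then all but at most $4hm\phi(t)\sqrt k$ agents are covered by at most $2kh$ sets of $\mu$-diameter at most $2h\rho$. If $k=1$ and $\phi(t)\le1/16$, one of these sets has at least $m/4$ agents.*

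**Proof.** We form clusters in passes. Within a pass, choose an available agent. Increase the radius of its ball among the available agents from $0$ in steps of $\rho$, until one further step would at most double its size. The radius is then at most $h\rho$. Make this ball a cluster, and defer the surrounding shell of width $\rho$ to the next pass. Continue until no agent is available.

The clusters of one pass are at pairwise distance greater than $\rho$. They contain at least half of the agents entering that pass, so there are at most $h$ passes.

Fix a pass and put $a=m\phi(t)/\sqrt k$. A $t$-cheap set meets at most $k$ of its clusters. By (3), there cannot be $2k$ disjoint unions of these clusters with more than $a$ agents each. In particular, fewer than $2k$ clusters have size greater than $a$. Keep those clusters.

Bundle the other clusters greedily into unions of size in $(a,2a]$, leaving at most $a$ agents. There are fewer than $2k$ bundles, so at most $4ka=4m\phi(t)\sqrt k$ agents are lost. Summing over the passes proves the first claim.

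For the last claim, the first pass clusters at least $m/2$ agents, loses at most $m/4$, and keeps at most one cluster. ∎

**Proof of Lemma III.3.** Apply Lemma A.1 with $\mu=D$, $k=1$, and $\rho=t=16\chi$. We obtain a set $A$ of at least $m/4$ agents with diameter at most $32h\chi$. Choose $o\in A$.

For $t\ge16\chi$, let $B_t$ be the set of agents at distance greater than $t$ from $A$. Every $t$-cheap set misses $A$ or $B_t$. By (3),
$$
\min\{|A|,|B_t|\}\le m\phi(t)\le m\chi/t<m/4 .
$$
Hence $|B_t|\le m\chi/t$, which proves the first claim.

Let $\mathcal K$ be the compact convex set of positive semidefinite $m\times m$ matrices with diagonal entries at most one. These are the Gram matrices of $m$ vectors of norm at most one. Let $\mathcal M$ be the convex hull of the matrices $(w-\mathbf 1/m)(w-\mathbf 1/m)^\top$, where $w$ has $t$-cheap support. Then
$$
\inf_{X\in\mathcal M}\max_{\Sigma\in\mathcal K}\langle X,\Sigma\rangle=\max_{\Sigma\in\mathcal K}\inf_{X\in\mathcal M}\langle X,\Sigma\rangle=\phi(t)^2 .
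$$
So some distribution over such $w$ has error at most $2\chi/t$.

Set the weights on $B_t$ to zero, remove those agents from the polled set, and add $o$. The new estimator is the old one applied to vectors that are zeroed on $B_t$. Its error is at most $2\chi/t+|B_t|/m\le3\chi/t$. Its cost is at most $2t+32h\chi$. Taking $t=16\cdot2^j\chi$ for rule $j$ gives $\alpha=1$ and $\beta=O(h\chi)$. ∎

**Proof of Lemma III.4.** Assign each agent $i$ a level $j(i)$ with $a_{i,j(i)}\ge1/(h+2)$. Level $j$ receives at most $(h+2)2^{j+1}M$ agents. Sample agent $i$ independently with probability $p_{j(i)}$, and give it weight $1/(mp_{j(i)})$ if it is sampled. Let $R$ consist of the sampled agents and $o$.

The bias comes from level $-1$ and is at most $(h+2)M/m$. The variance is at most
$$
\frac1{m^2}\sum_{j:\ 0<p_j<1}(h+2)2^{j+1}M\cdot\frac M{2^j}\le\frac{2(h+2)^2M^2}{m^2}.
$$
This proves the error bound.

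The vector $(h+2)\big(y+\sum_{i\text{ sampled}}f^{i,j(i)}\big)$ connects $R$. On a fixed underlay link, let $X$ be the load of the random sum divided by the capacity. It is a sum of independent terms in $[0,\Lambda]$ with total mean at most $\Lambda$, so $\mathbb E\exp(X/\Lambda)\le e^2$. By Jensen's inequality, the expected maximum of $X$ over the links is at most $\Lambda(2+\ln|\underline E|)$. Since $\tau(y)\le\Lambda$, the cost bound follows. ∎

A *price* is a convex combination $\ell$ of the linear functions in the maximum (2). Thus $\tau(y)=\max_\ell\ell(y)$. For a price $\ell$ and an integer $k\ge1$, define the metric
$$
\mu_k(i,j):=\min\{\tau(f)+k\,\ell(f):f\text{ connects }\{i,j\}\}.
$$

**Lemma A.2.** *Every $t$-cheap set $R$ of $k+1$ agents contains two distinct agents at $\mu_k$-distance $O(ht)$.*

**Proof.** Let $y$ connect $R$ with $\tau(y)\le t$. Draw a tree by tree packing, and order $R$ cyclically by a depth-first traversal. The tree paths from the agents to their successors use each tree link at most twice in total.

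Let $P_{ij}$ be the probability that $j$ succeeds $i$. Let $f_i$ be the expected incidence vector of the path from $i$ to its successor. Then $P$ is doubly stochastic with zero diagonal, and $\sum_if_i\le4y$. Write $P_i^\nu$ for row $i$ of $P^\nu$, and put
$$
f_i^{(\nu)}:=\sum_{\nu'<\nu}\sum_j(P^{\nu'})_{ij}f_j .
$$
This is the expected load of a $\nu$-step walk from $i$. It satisfies $f_i^{(\nu)}\le4\nu y$, and its average over $i\in R$ is at most $4\nu y/(k+1)$. A walk that ends outside a set $S\ni i$ must cross its boundary, so $f_i^{(\nu)}(\delta S)\ge P_i^\nu(R\setminus S)$.

Let $H_\nu\in[0,\ln m]$ be the average entropy of the rows of $P^\nu$. Draw $i$ uniformly from $R$, and then $j$ from $P_i^1$. Since $j$ is also uniform,
$$
H_{\nu+1}-H_\nu=\mathbb E\,\mathrm{KL}(P_j^\nu\,\|\,P_i^{\nu+1}).
$$
This is at most $1/8$ for some $\nu<\lceil8\ln m\rceil$. Put $f=f_i^{(\nu+1)}+f_j^{(\nu)}$. Two applications of Markov's inequality give a pair $i\ne j$ with
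$$
\mathrm{KL}(P_j^\nu\,\|\,P_i^{\nu+1})\le\tfrac12,\qquad\ell(f)\le\frac{8(2\nu+1)t}{k+1}.
$$
By Pinsker's inequality, the two distributions have total variation distance at most $1/2$. For $i\in S$ and $j\notin S$, it follows that
$$
f(\delta S)\ge P_i^{\nu+1}(R\setminus S)+P_j^\nu(R\cap S)\ge\tfrac12 .
$$
So $2f$ connects $\{i,j\}$, and $\tau(2f)+k\ell(2f)\le24(2\nu+1)t$. ∎

**Proof of Lemma III.5.** Put $t=16hm\chi/M$ and $\rho=C'h^2t$, where $C'$ is a sufficiently large constant. Fix a price $\ell$.

For $j=0,\dots,h$, Lemmas A.1 and A.2 cover all agents outside a set $X_j$ by at most $2h4^j$ sets of $\mu_{4^j}$-diameter at most $\rho$. Here $|X_j|\le4h2^jm\chi/t$. By Lemma III.3, the set $X$ of agents with $D(i,o)>\rho$ has size at most $m\chi/t$. The increasing sets $Y_j:=X\cup X_0\cup\dots\cup X_j$ therefore satisfy
$$
|Y_j|\le9h2^jm\chi/t\le2^jM .
$$
Assign agent $i$ to the largest level $j$ with $i\notin Y_j$, or to level $-1$ if there is none. A level $j<h$ is contained in $Y_{j+1}$, and $2^{h+1}M\ge m$. The first two constraints of (5) thus hold.

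At each level $j\ge0$, choose a representative outside $Y_j$ from each covering set that has one. For $j\ge1$, each such representative lies outside $Y_{j-1}$. It can therefore be connected to a representative of level $j-1$ at price at most $\rho/4^{j-1}$. Connect each representative of level $0$ to $o$ at price at most $\rho$. The sum $y$ of these vectors connects all representatives to $o$, and $\ell(y)=O(h^2\rho)$.

For an agent $i$ at level $j\ge0$, let $f^{ij}$ connect it to its representative, with $\tau(f^{ij})\le\rho$ and $\ell(f^{ij})\le\rho/4^j$. Set the other vectors $f^{ij}$ to zero. The cut constraints hold, and
$$
\sum_{i,j}p_j\ell(f^{ij})\le\sum_{j=0}^h2^{j+1}M\cdot\frac{2^j}M\cdot\frac\rho{4^j}=2(h+1)\rho .
$$

Consider the convex set of triples $(a,y,f)$ that satisfy the first three constraints and $\tau(f^{ij})\le\rho$. It does not depend on $\ell$. For every price $\ell$, it contains a point with $\ell(y+\sum p_jf^{ij})=O(h^2\rho)$. By minimax, one point satisfies such a bound for all prices. The value of (5) is therefore $O(h^2\rho)=O(h^5m\chi/M)$. ∎

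**Proof of Theorem III.6.** The first bound follows from Lemmas III.2 and III.3.

For the second, solve (5) for every root and every $M=m/2^j$ with $0\le j<h$. Call the values $\Lambda_j$, and choose the root that minimizes $\sum_j2^{-j}\Lambda_j$. By Lemma III.5, this sum is $O(h^6\chi)$. Lemma III.4 gives a plan with $\alpha=3(h+2)$ and $\beta=O(h^7\chi\log(2|\underline E|))$. Apply Lemma III.2. ∎

### B. Proof of Theorem III.7

We construct random instances that do not depend on the algorithm. We may therefore fix its shared randomness and its schedule. We also require each agent to stop querying after $Q$ calls, whatever it receives.

#### 1) Hiding a Key

**Lemma A.3.** *Let $z_1,\dots,z_m\in\mathbb R^m$ have norm at most one, and let $0<\phi\le1$. Let $g$ be uniform on $\{\pm n^{-1/2}\}^n$. Independently, let $\Gamma\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/n)$ entries. Define the hints*
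$$
Z_i:=g+\frac2\phi\,\Gamma(z_i-\bar z).
$$

*(a) We have $\bar Z=g$, and $\Pr(\|Z_i\|>9/\phi)\le e^{-n/2}$.*

*(b) A point independent of $g$ is within distance $1/2$ of $g$ with probability at most $e^{-3n/8}$.*

*(c) Suppose that $\operatorname{dist}(\bar z,\operatorname{span}\{z_i:i\in R\})\ge\phi$. A point computed from $(Z_i)_{i\in R}$ and independent randomness is within distance $1/2$ of $g$ with probability at most $e^{-n/16}$.*

**Proof.** Part (a) follows from $\|z_i-\bar z\|\le2$, since a standard Gaussian vector in $\mathbb R^n$ has norm greater than $2\sqrt n$ with probability at most $e^{-n/2}$.

For (b), $\|r-g\|\le1/2$ implies $\langle r/\|r\|,g\rangle\ge\sqrt3/2$. Apply Hoeffding's inequality.

For (c), let $v$ be the component of $\bar z$ orthogonal to the span, and put $a=-v/\|v\|^2$. Then $\|a\|\le1/\phi$, and $\langle a,z_i-\bar z\rangle=1$ for $i\in R$. Consequently,
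$$
Z_i=\frac2\phi\,\Gamma'(z_i-\bar z)\quad(i\in R),\qquad\Gamma':=\Gamma+\frac\phi2\,ga^\top .
$$
The shift has Frobenius norm at most $1/2$. The likelihood ratio of $(g,\Gamma')$ with respect to $(g,\Gamma)$ therefore has second moment at most $e^{n/4}$. By Cauchy–Schwarz and (b), the probability is at most $(e^{n/4}e^{-3n/8})^{1/2}=e^{-n/16}$. ∎

#### 2) The Term $s(V)$

Apply Lemma A.3 with $n=d$, orthonormal $z_i$, and $\phi=1/m$. Part (c) then applies to every proper subset of $V$. Let
$$
F_i(x)=\tfrac L2\|x\|^2-3\sqrt\epsilon\,\langle Z_i,x\rangle .
$$
The initial gap is $9\epsilon/(2L)\le\Delta$. A successful output $x$ satisfies $\|Lx/(3\sqrt\epsilon)-g\|\le1/3$.

Suppose that the duration is less than $d\,s(V)/32$, and let $y$ count all transmitted bits. By subadditivity, $\tau(32y/d)<s(V)$, so some cut carries fewer than $d/32$ bits. Let $S$ be its side containing the output agent. Once the bits entering $S$ are fixed, the output is a function of $(Z_i)_{i\in S}$. The success probability is thus at most
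$$
2^{d/32}e^{-d/16}\le e^{-d/32}. \tag{7}
$$

#### 3) The Chain Instance

Choose $t$ with $t\phi(t)\ge\chi/2$, and write $\phi=\phi(t)$. Then $t<s(V)$ and $\phi\ge1/m$. Choose vectors $z_i$ attaining the supremum in Definition 1. They exist because the squared objective is an infimum of linear functions on the compact set of Gram matrices.

For an integer $T\ge1$ chosen below, put $n=\lfloor d/(2h)\rfloor$ and $n'=\lfloor d/(2T)\rfloor$. Split $x\in\mathbb R^d$ into blocks $r_1,\dots,r_h\in\mathbb R^n$, blocks $w_1,\dots,w_T\in\mathbb R^{n'}$, and leftover coordinates.

For each stage $q\le T$, draw a *certificate* $u_q$ uniformly from $\{\pm n'^{-1/2}\}^{n'}$. For each $q\le T$ and $j\le h$, draw a *key* $g_{q,j}$ with hints $Z_{i,q,j}$ as in Lemma A.3. All these draws are independent. To unify notation, set
$$
r_{q,j}=r_j\ \ (j\le h),\qquad r_{q,h+1}=w_q,\qquad Z_{i,q,h+1}=g_{q,h+1}=u_q .
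$$
We say that $x$ *hits* $g_{q,j}$ if $\|r_{q,j}-g_{q,j}\|\le1/2$.

We use three radial maps whose first and second derivatives are bounded by absolute constants in every dimension.

- The bump $\psi$ is smooth and radially nonincreasing. It equals $1$ for $\|v\|\le1/4$ and $0$ for $\|v\|\ge1/3$.
- The well is $U(v)=-(1-4\|v\|^2)_+^3$. Its gradient is a nonnegative multiple of $v$, and has norm at least $1$ for $1/4\le\|v\|\le1/3$.
- The clipping $\pi$ is smooth and $1$-Lipschitz. It satisfies $\|\pi(v)\|\le3$, and $\pi(v)=v$ for $\|v\|\le2$.

Define
$$
v_q=\psi(w_q-u_q),\qquad\omega_q=\psi\big((v_1-1,\dots,v_{q-1}-1,v_q)\big).
$$
The factor $\omega_q$ selects the first stage whose certificate is missing. Define the gates $\gamma_{q,1}=1$ and $\gamma_{q,j}=\psi(r_{j-1}-g_{q,j-1})$ for $2\le j\le h+1$. Finally, with $\theta=c_0/h$ for a small absolute constant $c_0$, let
$$
\begin{aligned}
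H_{i,q}&=\sum_{j=1}^{h+1}\gamma_{q,j}\big(3+\langle Z_{i,q,j},\pi(r_{q,j})\rangle\big),\\
f_i(x)&=\sum_{q=1}^TU(w_q-u_q)+\theta\Big(\tfrac12\|x\|^2-\sum_{q=1}^T\omega_qH_{i,q}\Big).
\end{aligned}\tag{8}
$$
The average $f$ of the $f_i$ has the same form, with $g_{q,j}$ in place of $Z_{i,q,j}$. Denote its inner sums by $H_q$.

**Lemma A.4.** *If all hints have norm at most $9/\phi$, then each $f_i$ is $O(1/\phi)$-smooth and $\|\nabla f_i-\nabla f\|=O(1/\phi)$. Moreover, $f(0)-\inf f\le2T$, and $\|\nabla f(x)\|\ge\theta/4$ unless $x$ hits $u_T$.*

**Proof.** The coordinates $v_q$ depend on separate blocks. Hence the map $x\mapsto(v_q)_q$, and with it each $\omega_q$, has first and second derivatives of norm $O(1)$. For $q<q'$, the closed supports of $\omega_q$ and $\omega_{q'}$ are disjoint, because they require $v_q\le1/3$ and $v_q\ge2/3$, respectively.

Each $H_{i,q}$ and its first two derivatives are $O(h/\phi)$. The Hessian of the sum of the wells is block diagonal with norm $O(1)$. These facts give the first two claims.

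For the average, $0\le H_q\le6(h+1)$ and $\|\nabla\sum_q\omega_qH_q\|=O(h)$. Choose $c_0$ so that $6\theta(h+1)\le1$ and $\theta\|\nabla\sum_q\omega_qH_q\|\le1/4$. Then $f(0)\le0$ and $f\ge-T-1$, which bounds the gap.

Suppose that $x$ does not hit $u_T$. If $1/4\le\|w_q-u_q\|\le1/3$ for some $q$, then
$$
\|\nabla_{w_q}f\|\ge1-\tfrac43\theta-\tfrac14\ge\tfrac12 .
$$
Otherwise, every $v_q$ is locally constant and equal to $0$ or $1$. Let $q$ be the first index with $v_q=0$. Near $x$, we have $\omega_q=1$ and all other selectors vanish.

Let $j\le h+1$ be the first index with $\|r_{q,j}-g_{q,j}\|>1/4$. It exists because $j=h+1$ qualifies. Write $r=r_{q,j}$ and $g=g_{q,j}$. Since $\gamma_{q,j}=1$,
$$
\nabla_rf=\theta\big(r-D\pi(r)^\top g\big)+\lambda(r-g)\qquad\text{for some }\lambda\ge0 .
$$
The last term comes from the next gate if $j\le h$, and from the well if $j=h+1$. If $\|r\|\le2$, the gradient equals $(\theta+\lambda)(r-g)$ and has norm at least $\theta/4$. If $\|r\|>2$, then $\lambda=0$ and the norm is at least $\theta$. ∎

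Let $F_i(x)=a f_i(x/b)$. Choose $a$ and $b$ so that $a\theta/(4b)=2\sqrt\epsilon$ and the smoothness bound of Lemma A.4 becomes $L$. This gives $a=C_1h^2\epsilon/(\phi L)$ for an absolute constant $C_1\ge1$. The initial gap is at most $\Delta$ if we take
$$
T=\Big\lfloor\frac{\phi N}{2C_1h^2}\Big\rfloor .
$$

If $T=0$, then $\chi N\le2t\phi N=O(h^2s(V))$. In that case, (7) already covers the duration (6) for small $c$.

Assume now that $T\ge1$. Then $h^2\le N$ and $T\le N$. For large $C$, it follows that
$$
n,n'\ge\frac d{4N},\qquad n\ge64m^2 .
$$
We work with the unscaled functions $f_i$. By Lemma A.4, a successful output must hit $u_T$.

#### 4) The Traffic in One Phase

Put $B=n/(64h)$, and suppose that the duration is at most $TBt$. Spread the bits of each round evenly over the time interval of that round. Divide time into $T$ *phases* of length $Bt$.

For a given phase, let $y$ be the sum of the traffic vectors of the rounds, each weighted by the fraction of the round that lies in the phase. Then $\tau(y)\le Bt$. On each directed overlay link, the number of bits delivered exceeds its fractional amount by at most one. So at most $y(\delta S)+m^2$ bits enter any set $S$ during the phase.

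**Lemma A.5.** *For each phase, there is a rooted hierarchy of at most $m$ groups of agents, with root $V$ and at most $h$ levels, such that:*

*(a) each group is the disjoint union of a $t$-cheap core and its child groups;*

*(b) at most $n/32$ bits enter each group during the phase.*

**Proof.** In a Gomory–Hu tree for $y$, contract all edges of cut value at least $B$. A cut that splits a contracted class separates the endpoints of one of these edges. Hence $y/B$ connects each class, and each class is $t$-cheap.

Take a centroid of the contracted tree as the core of $V$. Take the components left after its removal as the child groups, and recurse. The number of classes at least halves at each step, so there are at most $h$ levels.

A group is a subtree with at most one boundary edge to the core of each ancestor, and no other boundary edges. Every overlay link leaving the group crosses the cut of one of these edges. Thus at most $hB+m^2\le n/32$ bits enter it. ∎

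#### 5) At Most One Stage per Phase

For $q\le T$ and $1\le k\le h$, define a truncation $f_i^{q,k}$ of (8) as follows. Replace $U(w_p-u_p)$ and $v_p$ by zero for all $p\ge q$. This removes all stages after $q$. Also delete the terms $j>k$ from $H_{i,q}$.

The truncation depends only on the stages before $q$, the keys $g_{q,j}$ with $j<k$, and agent $i$'s hints $Z_{i,q,j}$ with $j\le k$. It has two further properties.

- **(P1)** Near a point that hits none of $u_q,\dots,u_T,g_{q,h}$, we have $f_i=f_i^{q,h}$.
- **(P2)** Near a point that hits none of $g_{q,k},\dots,g_{q,h}$, we have $f_i^{q,h}=f_i^{q,k}$.

Consider the *ideal run*, in which the queries of phase $q$ are answered using $f_i^{q,h}$. Up to the end of phase $q$, this run is independent of $u_q,\dots,u_T$. We treat the output as an additional point of phase $T$. By Lemma A.3(b), the probability that a point of some phase $q$ hits one of $u_q,\dots,u_T$ is at most
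$$
T^2(mQ+1)e^{-3n'/8}. \tag{9}
$$

We next bound the probability that a query of phase $q$ hits $g_{q,h}$. Condition on all stages before $q$. This fixes the states of all agents at the start of phase $q$ in the ideal run.

Take the hierarchy of Lemma A.5, and give its leaves height $1$. Let $S$ be a group of height $k$ with core $R$. Let $\sigma$ be any string of bits of the length scheduled to enter $S$. We define two executions of the phase by the agents of $S$ alone. Both start from the fixed states and take their incoming bits from $\sigma$.

- In $\mathrm{Run}(S,\sigma)$, every agent uses $f_i^{q,h}$.
- In $\mathrm{Sim}(S,\sigma)$, the agents of $R$ use $f_i^{q,k}$ and the other agents use $f_i^{q,k-1}$. For $k=1$ there are no other agents.

Among the keys and hints of stage $q$ with index at least $k$, the execution $\mathrm{Sim}(S,\sigma)$ depends only on $(Z_{i,q,k})_{i\in R}$. The core is $t$-cheap, so Lemma A.3(b) and (c) apply. Each query of this execution therefore hits a given $g_{q,j}$ with $j\ge k$ with probability at most $e^{-n/16}$.

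Take a union bound over phases, groups, strings, queries, and keys. Except with probability
$$
T\cdot m\cdot2^{n/32}\cdot mQ\cdot h\cdot e^{-n/16}, \tag{10}
$$
no such hit occurs in any of the executions $\mathrm{Sim}(S,\sigma)$. Assume this from now on.

*Claim.* For every group $S$ of height $k$ and every $\sigma$, no query of $\mathrm{Run}(S,\sigma)$ hits any $g_{q,j}$ with $j\ge k$.

We prove this by induction on $k$. The restriction of $\mathrm{Run}(S,\sigma)$ to a child $S'$ equals $\mathrm{Run}(S',\sigma')$ for some string $\sigma'$. The induction hypothesis holds for every $\sigma'$, so no agent of a child hits a key of index at least $k-1$. By (P2), all its answers agree with $f_i^{q,k-1}$.

Also by (P2), the answers of the core agree with $f_i^{q,k}$ until the first query that hits a key of index at least $k$. Thus $\mathrm{Run}(S,\sigma)$ and $\mathrm{Sim}(S,\sigma)$ make the same queries up to and including that query. Since $\mathrm{Sim}(S,\sigma)$ has no such query, the claim follows.

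Applied to $V$, the claim shows that no query of phase $q$ in the ideal run hits $g_{q,h}$. Outside the events in (9) and (10), property (P1) now shows, query by query, that the real run equals the ideal run. Its output does not hit $u_T$, so it fails.

#### 6) Conclusion of the Proof

For large $C$, the sum of (9) and (10) is at most $e^{-d/(256N)}$. The same bound holds for (7). Moreover,
$$
TBt=\Omega\Big(\frac{\phi N}{h^2}\cdot\frac d{h^2}\cdot t\Big)=\Omega\Big(\frac{d\chi N}{h^4}\Big).
$$
Use whichever of the two random instances covers the larger duration. For small $c$, that duration exceeds (6).

By Lemma A.3(a), the instance satisfies the assumptions of Section II-C with probability at least $1/2$. A union bound over the candidate schedules now gives a valid instance with success probability at most
$$
2e^{cd/N}e^{-d/(256N)}\le e^{-cd/N}<\tfrac12,
$$
where we take $c\le1/1024$ and then $C$ sufficiently large. ∎

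### C. Proofs for Section IV

We use two elementary facts. Weight $1/2$ on the links of a cycle through $R$ connects $R$, where a cycle on two agents uses their link twice. The mean of $k$ independent samples of norm at most one has variance at most $1/k$.

**Proof of Theorem IV.1.** (a) In both cases, $s(R)=\max_{i\ne j\in R}1/\lambda_{ij}$. Underlay cuts give the lower bound. For separate links, the upper bound follows by scaling the capacity vector. For a tree, use a cycle through $R$ in depth-first order, which traverses each link of the subtree spanning $R$ twice.

It follows that $D\le t$ is an equivalence relation, and the $t$-cheap sets are the subsets of its classes. Let $p$ be the fraction of agents in the largest class. Let $P(t)$ be the fraction of the $m^2$ ordered pairs with $D>t$. Then $1-p\le P(t)\le2(1-p)$.

Polling the largest class gives $\phi(t)\le1-p$. The classes can be divided greedily into two groups of at least $(1-p)m/2$ agents each, so (3) gives $\phi(t)\ge(1-p)/2$. Thus
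$$
P(t)/4\le\phi(t)\le P(t).
$$
The mean of $D$ equals $\int_0^{s(V)}P(t)\,dt$. It is at least $\sup_ttP(t)\ge\chi$. By (4), it is at most $\int_0^{m\chi}\min\{1,4\chi/t\}\,dt\le4\chi(1+\ln m)$.

(b) Let $|R|\ge2$, and let $a$ be the largest number of its agents in one cell. Singleton cuts and a cycle give $a/(2C)\le s(R)\le a/C$.

For $t<1/(2C)$, cheap sets have at most one agent, and (3) with two groups gives $\phi(t)\ge1/3$. For $t=m/(4kC)$, every cheap set misses at least half of the agents, so $\phi(t)\ge1/\sqrt{2m}$. These two budgets give the lower bound on $\chi$.

For $1/C\le t\le m/(kC)$, sample $\lfloor tC\rfloor$ agents with replacement from each cell. This gives $\phi(t)^2\le2/(ktC)$, and so $t\phi(t)\le\sqrt{2m}/(kC)$. Smaller budgets contribute at most $1/C$, and larger ones have $\phi(t)=0$.

(c) Take $C=1$. Let $R$ have at least two members, of which $k\ge1$ are not hubs. Connecting these $k$ agents to one of the hubs gives $s(R)\le\min\{k,\sqrt m\}$. Each of them needs total incident weight at least one, which gives $k(1-s(R)/\sqrt m)\le s(R)$. Hence $s(R)\ge\frac12\min\{k,\sqrt m\}$.

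Uniform sampling gives $\phi(t)\le\lfloor t\rfloor^{-1/2}$ for $t\ge1$, so $\chi=O(m^{1/4})$. At $t=\sqrt m/4$, cheap sets have at most $k_0=\lceil\sqrt m/2\rceil+2$ agents. Applying (3) to $2k_0$ groups of $\lfloor m/(2k_0)\rfloor$ agents gives $\phi(t)=\Omega(m^{-1/4})$.

(d) A cycle gives $s(R)\le|R|/(2C_{\min})$. For $1/(2C_{\min})\le t\le m/(2C_{\min})$, sampling $\lfloor2tC_{\min}\rfloor$ agents gives $t\phi(t)\le\sqrt{t/C_{\min}}\le\sqrt m/C_{\min}$. Smaller budgets contribute at most $1/(2C_{\min})$, and larger ones have $\phi(t)=0$. ∎

**Proof of Theorem IV.2.** Put $t_j=2^j\chi$ for $0\le j\le h$. By (3) with singleton groups, some $t_j$-cheap set $R_j$ misses at most $(m/2^j)^2$ agents. In particular, $R_h=V$. Let $y_j$ connect $R_j$ with $\tau(y_j)\le t_j$, and set
$$
y=\frac1{h+2}\Big(\frac{\mathbf 1}{\tau(\mathbf 1)}+\sum_{j=0}^h\frac{y_j}{t_j}\Big).
$$
This is a static allocation. Under it, $R_j$ is $(h+2)t_j$-cheap, and polling $R_j$ has error at most $\min\{1,m/4^j\}\le\sqrt m/2^j$. Since the polling error is nonincreasing in the budget and vanishes at $(h+2)t_h$, we obtain $\chi_y\le2(h+2)\sqrt m\,\chi$.

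In a single cell, every static allocation satisfies $\sum_ey_e\le C$. At least half of the agents therefore have total incident rate at most $4C/m$. In the resulting network, at least a quarter of the ordered pairs have $D\ge m/(4C)$. The inequality $\phi(t)\ge P(t)/4$ from the proof of Theorem IV.1(a) gives $\chi_y=\Omega(m/C)$. By Theorem IV.1(b), $\chi=\Theta(\sqrt m/C)$. ∎
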